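\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\nt}{\tilde{\mathbf{n}}}

\begin{document}
\title{A Short Proof and a Correction of the Optimality Gap Bound for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the optimality gap bound of Guo, Li, Huang, Qin, Shen, and Zhang for federated learning (FL) with a noisy analog downlink and over-the-air aggregation. The bound is false as printed, for two independent reasons: its contraction factor ignores the flatness of the loss, and its downlink term assumes that the effect of the noise averages out over the devices. We give a counterexample for each. Under the original assumptions, we then prove a corrected bound in three short steps, with no auxiliary lemma, no recursion for the local drift, and no smoothness of the local losses. The printed bound, with its exact constants, follows under two explicit conditions, neither of which can be dropped. Finally, we give a short proof, without duality, of the second theorem of the same paper, which states that a semidefinite relaxation (SDR) solves the associated power control problem exactly.
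\end{abstract}

\section{Introduction}\label{sec:intro}
In federated learning (FL), a parameter server (PS) trains a model by repeatedly sending it to terminal devices and averaging their locally updated copies \cite{McMahan}. If both exchanges use analog wireless links, each device starts from its own corrupted copy, and the PS receives a corrupted average. Transmit powers are often chosen by minimizing a bound on the resulting training loss, so it is useful to have a bound whose proof is easy to check.

Several such bounds are available. For strongly convex losses, the authors in \cite{Amiri} treated a noisy downlink, the authors in \cite{Wei} allowed noise on both links, and the authors in \cite{CZhang} considered a multi-antenna PS. In \cite{Cao}, the authors analyzed uplink aggregation errors under the Polyak--\L{}ojasiewicz (PL) inequality \cite{Karimi}. In \cite{Upadhyay}, the authors bounded the gradient norm for smooth non-convex local losses when model differences are uploaded, and found downlink noise to be more harmful than uplink noise. The authors in \cite{JWang} analyzed noiseless links without local smoothness, using a pseudo-Lipschitz condition in its place.

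The subject of this paper is the main theorem of Guo {\it et al.} \cite[Theorem~1]{Guo}, which bounds the optimality gap for a smooth non-convex loss, two noisy links, and arbitrary aggregation weights. Its proof follows a common pattern; see, e.g., \cite{FedNova}. The drift of each local model is first bounded through an inequality that has the drift on both sides, and the result is then substituted into a descent estimate. In \cite{Guo}, this takes four lemmas, a virtual global model, and a separate estimate for the mismatch between aggregation weights and data fractions.

That theorem cannot be proved as printed, because it is false. We prove a corrected version by a shorter route. Our contributions are as follows:
\begin{itemize}
\item Theorem~\ref{th:gap} bounds the optimality gap under the assumptions of \cite{Guo}, over the whole range of learning rates in which the printed bound is meaningful. The proof bounds every displacement in a round by the sum of the squared local gradients. This sum ends up with a negative coefficient, so it never has to be estimated.
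\item Corollary~\ref{cor:printed} recovers the printed bound with its exact constants under two conditions. Proposition~\ref{prop:false} shows that the bound fails if either is omitted, even for strongly convex losses and identical data.
\item Theorem~\ref{th:sdr} reproves the exactness of the semidefinite relaxation (SDR) \cite[Theorem~2]{Guo}, which needs no correction.
\end{itemize}

The tools have earlier sources. Paying for the local drift with the negative squared gradients at the local iterates is an idea used by Zhou and Cong \cite{Zhou} for identical data and exact communication. Our treatment of heterogeneity follows the descent estimate for biased gradients in \cite{Ajalloeian}. The simplification here comes from combining the two device by device, with one displacement estimate that serves all local steps and the aggregate, and that treats downlink and sampling noise together. Our second counterexample adapts the piecewise quadratic losses used for local SGD lower bounds in \cite{Woodworth,Glasgow}. The SDR proof uses the square roots of the diagonal entries, as in \cite{SZhang,Kim}.

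Section~\ref{sec:system} fixes the model. Section~\ref{sec:convergence} contains the convergence results and the counterexamples, Section~\ref{sec:min} treats power control, and Section~\ref{sec:conclusion} concludes. The complete proof of Theorem~\ref{th:gap} is in the Appendix.

{\it Notation:} Vectors and matrices are in boldface. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf{1}$ for the vector of ones, and $\mathbf{Z}\succeq0$ for a symmetric positive semidefinite matrix with entries $Z_{ij}$. Expectation is $\Ex$, while $E$ counts the local steps.

\section{System Model}\label{sec:system}
\subsection{Preliminaries}
We use the model of \cite{Guo}. Device $k\in\{1,\dots,K\}$ holds a fraction $q_k>0$ of the data and has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$. The global loss is $F=\sum_{k=1}^Kq_kF_k$, and its optimal value $F^*=\inf F$ is finite. The initial model $\w(1)$ is given.

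\subsection{Wireless FL Algorithm}
In round $t$, a nonempty set of devices is selected, and $\sum_k$ without limits runs over this set. Let $p_s(t)>0$ and $p_k(t)>0$ be the downlink and uplink power values, and let $h_k^{\rm dl}(t)\neq0$ be the downlink channel coefficient. Put $\zeta(t)=\sum_kp_k(t)$ and $\rho_k(t)=p_k(t)/\zeta(t)$, so that $\sum_k\rho_k(t)=1$. After channel inversion, the round has three steps.
\begin{itemize}
\item[(1)] \textbf{Broadcasting:} Device $k$ obtains $\w_k^0(t)=\w(t)+\nt_k(t)$.
\item[(2)] \textbf{Local Model Update:} It takes $E$ stochastic gradient descent (SGD) steps on mini-batches $\mathcal{B}_k^\tau(t)$:
\begin{equation}
\w_k^\tau(t)=\w_k^{\tau-1}(t)-\eta_t\nabla F_k(\w_k^{\tau-1}(t);\mathcal{B}_k^\tau(t)),\qquad \tau=1,\dots,E.
\end{equation}
\item[(3)] \textbf{Model Aggregation:} The PS obtains $\w(t+1)=\sum_k\rho_k(t)\w_k^E(t)+\nt(t)$.
\end{itemize}
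All noise vectors and mini-batches are drawn independently. The noise vectors have mean zero and satisfy
\begin{equation}\label{eq:noise}
\Ex\|\nt_k(t)\|^2\le v_k(t):=\frac{d\sigma_d^2}{p_s^2(t)|h_k^{\rm dl}(t)|^2},\qquad
\Ex\|\nt(t)\|^2\le u(t):=\frac{d\sigma_u^2}{\zeta^2(t)},
\end{equation}
where $\sigma_d^2$ and $\sigma_u^2$ are the receiver noise powers.

\begin{remark}
In \cite{Guo}, the noise is circularly symmetric complex Gaussian. Since the losses are defined on $\mathbb{R}^d$, we let the receivers keep real parts; our upper bounds use only the properties listed above. As in the statement and proof of \cite[Theorem~1]{Guo}, the channels, selections, and powers are treated as given numbers. Neither analysis covers weights that depend on the noise of the current round.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
We first recall the assumptions and the claim of \cite{Guo}. We then give the corrected bound, compare it with the claim, and show that the corrections are needed.

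\subsection{Preliminaries}
\begin{assumption}[\textbf{Smooth global loss}]\label{as:smooth}
The gradient $\nabla F$ is $L$-Lipschitz, with $L>0$. In particular, for all $\w,\w'$,
\begin{equation}\label{eq:smooth}
F(\w')\le F(\w)+\langle\nabla F(\w),\w'-\w\rangle+\tfrac L2\|\w'-\w\|^2.
\end{equation}
\end{assumption}
\begin{assumption}[\textbf{Sampling noise}]\label{as:sgd}
For all $k$ and $\w$, we have $\Ex\nabla F_k(\w;\mathcal{B})=\nabla F_k(\w)$ and $\Ex\|\nabla F_k(\w;\mathcal{B})-\nabla F_k(\w)\|^2\le\mu^2$.
\end{assumption}
\begin{assumption}[\textbf{Heterogeneity}]\label{as:div}
For all $k$ and $\w$, we have $\|\nabla F_k(\w)-\nabla F(\w)\|^2\le\delta$.
\end{assumption}

Write
\begin{equation}
\gamma_t=\eta_tE,\qquad x_t=\eta_tEL,\qquad \Delta(t)=\Ex F(\w(t))-F^*,\qquad \phi(x)=\frac{1-16x-20x^2}{1-4x^2}.
\end{equation}
In this notation, \cite[Theorem~1]{Guo} asserts that Assumptions~\ref{as:smooth}--\ref{as:div} imply
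\begin{equation}\label{eq:claim}
\Delta(T+1)\le\Delta(1)\prod_{t=1}^TA(t)+\sum_{t=1}^TG(t)\prod_{i=t+1}^TA(i),
\end{equation}
where $A(t)=1-x_t\phi(x_t)$ and
\begin{align}\label{eq:G}
G(t)={}&\underbrace{\frac{2\gamma_t^2L(1+x_t)}{1-4x_t^2}(\mu^2+4\delta)}_{G_a}
+\underbrace{\gamma_t\delta\Big(1+\sum_{k=1}^K\frac1{q_k}\Big)}_{G_b}\nonumber\\
&+\underbrace{\frac{L(1+2\gamma_t+4x_t^2)}{1-4x_t^2}\sum_k\rho_k^2(t)v_k(t)}_{G_c}
+\underbrace{2Lu(t)}_{G_d}.
\end{align}
The restriction $0<x_t<1/2$ is implicit in this claim, since $A(t)$ is undefined at $x_t=1/2$ and negative beyond it.

Throughout, $\lambda\in[0,L]$ is any number for which the PL inequality
\begin{equation}\label{eq:PL}
\|\nabla F(\w)\|^2\ge2\lambda\,(F(\w)-F^*)\qquad\text{for all }\w
\end{equation}
holds. The value $\lambda=0$ is always admissible, so this places no restriction on $F$.

\subsection{Theoretical Results on Convergence}
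\begin{theorem}\label{th:gap}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, suppose that $0<x_t<1/2$ in every round. Then
\begin{equation}\label{eq:descent}
\Delta(t+1)\le\Delta(t)-\frac{\gamma_t}{2}\Ex\|\nabla F(\w(t))\|^2+\hat G(t),
\end{equation}
where
\begin{equation}\label{eq:Ghat}
\hat G(t)=\gamma_t\delta+\frac{L}{2(1-2x_t)}\sum_k\rho_k(t)\big(\rho_k(t)+2x_t\big)\big(v_k(t)+\eta_t^2E\mu^2\big)+\frac L2u(t).
\end{equation}
Consequently, with $\hat A(t)=1-\gamma_t\lambda$,
\begin{equation}\label{eq:gap}
\Delta(T+1)\le\Delta(1)\prod_{t=1}^T\hat A(t)+\sum_{t=1}^T\hat G(t)\prod_{i=t+1}^T\hat A(i).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The only part of $\hat G(t)$ with no counterpart in $G(t)$ is
\begin{equation}
J(t)=\frac{x_tL}{1-2x_t}\sum_k\rho_k(t)v_k(t).
\end{equation}

\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{th:gap}, we always have $\hat G(t)\le G(t)+J(t)$. Moreover, \eqref{eq:claim} holds exactly as printed if every round satisfies:
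\begin{itemize}
\item[(C1)] $\lambda\ge L\phi(x_t)$;
\item[(C2)] either $\rho_k(t)\ge4x_t$ for all selected devices, or $J(t)\le K^2\gamma_t\delta$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Drop $t$, and put $V=\frac{L}{2(1-2x)}\sum_k\rho_k^2v_k$. Since $\rho_k+2x\le2$, the part of $\hat G$ containing $\mu^2$ is at most $L\gamma^2\mu^2/(1-2x)\le G_a$. Hence
\[
\hat G\le G_a+\gamma\delta+V+J+G_d.
\]
We have $G_b\ge(1+K^2)\gamma\delta$ by the Cauchy--Schwarz inequality, and $G_c\ge\frac32V$ because $4(1+4x^2)-3(1+2x)=(4x-1)^2+2x>0$. Thus $\hat G\le G+J-K^2\gamma\delta-V/2$, which gives the first claim. The first alternative in (C2) implies $J\le V/2$, so either alternative gives $\hat G\le G$. Finally, (C1) is equivalent to $\hat A\le A$, and all quantities in \eqref{eq:gap} are nonnegative.
\end{IEEEproof}

\begin{remark}
These results can be read as follows.
\begin{enumerate}
\item Condition (C1) is automatic when $x_t\ge x_0:=(\sqrt{21}-4)/10\approx0.058$, which is exactly when $A(t)\ge1$. At the learning rate $\eta_t=1/(20EL)$ used in \cite{Guo}, it reads $\lambda\ge5L/33$. The corrected factor $\hat A(t)$ is below one for every $\lambda>0$.
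\item The term $J(t)$ is linear in the weights. Each device evaluates its gradients at its own noisy model, and averaging does not remove the resulting bias.
\item For a general non-convex loss, summing \eqref{eq:descent} gives the stationarity bound
\[
\sum_{t=1}^T\gamma_t\Ex\|\nabla F(\w(t))\|^2\le2\Delta(1)+2\sum_{t=1}^T\hat G(t).
\]
\end{enumerate}
\end{remark}

\subsection{Counterexamples to the Printed Bound}
In both examples, every data sample has the same loss $F$, so $\mu=\delta=0$. The loss is $L$-smooth and $\lambda$-strongly convex with $F^*=0$, and it satisfies \eqref{eq:PL}. The learning rate $\eta$ is constant, and $x=\eta EL$.

\begin{proposition}\label{prop:false}
Neither condition in Corollary~\ref{cor:printed} can be omitted.
\begin{enumerate}
\item Let $0<x<x_0$ and $0<\lambda<L\phi(x)/2$. Take $K=1$, $F(\w)=(\lambda w_1^2+Lw_2^2)/2$ on $\mathbb{R}^2$, and $\w(1)=(1,0)$. Then (C2) holds, but \eqref{eq:claim} fails for $T=1$ and all sufficiently small $\sigma_d,\sigma_u$.
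\item Let $0<x<1/2$, $0<\lambda<L$, and $d=E=1$. Take $F(w)=Lw^2/2$ for $w\ge0$ and $F(w)=\lambda w^2/2$ for $w<0$. Let $w(1)=0$ and $\sigma_d>0$, and select all $K$ devices with unit powers and channel coefficients. With $r=1-\eta(L+\lambda)/2$,
\begin{equation}\label{eq:lower}
\Delta(T+1)\ge\frac{\lambda\sigma_d^2}{2\pi}\Big(\frac{L-\lambda}{L+\lambda}\Big)^2(1-r^T)^2.
\end{equation}
For each $T\ge1$, \eqref{eq:claim} therefore fails when $K$ is large, although (C1) holds for $\lambda$ close to $L$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) Here $\rho_1=1\ge4x$. The updates are linear, so $\Ex\w(2)=(1-\eta\lambda)^E\w(1)$. By the inequalities of Jensen and Bernoulli,
\[
\Delta(2)\ge(1-\eta\lambda)^{2E}\Delta(1)\ge(1-2\eta E\lambda)\Delta(1).
\]
The factor $1-2\eta E\lambda$ is strictly larger than $A(1)$, while $G(1)\to0$ as $\sigma_d,\sigma_u\to0$.

2) We have $F'(w)=\frac{L+\lambda}{2}w+\frac{L-\lambda}{2}|w|$. The downlink noise $n$ at a device is $\mathcal{N}(0,\sigma_d^2/2)$ and independent of $w(t)$. By symmetry, $\Ex|w(t)+n|\ge\Ex|n|=\sigma_d/\sqrt\pi$. Hence $m_t=\Ex w(t)$ satisfies
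\[
m_{t+1}=m_t-\eta\,\Ex F'(w(t)+n)\le rm_t-(1-r)\kappa,\qquad \kappa=\frac{L-\lambda}{L+\lambda}\cdot\frac{\sigma_d}{\sqrt\pi}.
\]
Since $m_1=0$ and $0<r<1$, we get $m_{T+1}\le-\kappa(1-r^T)$. Now \eqref{eq:lower} follows from $F(w)\ge\lambda w^2/2$ and Jensen's inequality. On the other hand, $\Delta(1)=0$, $\rho_k=1/K$, and $u=\sigma_u^2/K^2$, so the right side of \eqref{eq:claim} is $O(1/K)$ for fixed $T$. The statement about (C1) follows from $\phi(x)<1$.
\end{IEEEproof}

\begin{remark}
The two examples correspond to two steps in the proof in \cite{Guo}.
\begin{enumerate}
\item The inequality $\|\nabla F\|^2\le2L(F-F^*)$ of \cite[Lemma~4]{Guo} is substituted into a term whose coefficient is negative when $x_t<x_0$. As a numerical instance, take noiseless links, $L=E=1$, and $\eta=\lambda=1/20$ in the first example. The gap is multiplied by $(399/400)^2>0.995$, whereas $A(1)=131/132<0.993$ and $G(1)=0$.
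\item In \cite[Lemma~3]{Guo}, the displacement of a single device is bounded using the aggregate variance $\sum_k\rho_k^2v_k$, where its own variance $v_k$ is needed. This is why $J(t)$ is absent.
\end{enumerate}
The term $J(t)$ also has the right order. Take $\lambda=L/2$ and $x\le1/4$ in the second example, and let $T\to\infty$ and then $K\to\infty$. The lower bound \eqref{eq:lower} tends to $L\sigma_d^2/(36\pi)$. The upper bound \eqref{eq:gap}, in which only $J(t)$ survives, tends to $2L\sigma_d^2/(1-2x)\le4L\sigma_d^2$.
\end{remark}

\section{Optimality Gap Minimization}\label{sec:min}
This section treats the second theorem of \cite{Guo}. It is independent of the convergence analysis.

\subsection{Problem Formulation}
At full downlink power, minimizing $G_c+G_d$ over the uplink power values $\mathbf{p}=(p_1,\dots,p_K)^T$ is the problem
\begin{equation}\label{eq:power}
\min_{\mathbf{p}:\,\mathbf{1}^T\mathbf{p}\ne0}\ \frac{\theta_0+\sum_{k=1}^K\theta_kp_k^2}{(\mathbf{1}^T\mathbf{p})^2}
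\qquad\text{s.t.}\quad\sum_{k\in\mathcal{I}}Q_kp_k^2\le P_{\mathcal{I}}\quad\text{for each }\mathcal{I}.
\end{equation}
Here $p_k=0$ means that device $k$ is not selected. The set $\mathcal{I}$ ranges over the singletons for individual power constraints, and equals $\{1,\dots,K\}$ for a sum constraint. The $\theta_k$ are read off from \eqref{eq:G}, $Q_k$ is the energy used by device $k$ when $p_k=1$, and $P_{\mathcal{I}}$ is the budget. We use only that these numbers are positive. The SDR in \cite{Guo}, over matrices of order $K+1$, is
\begin{equation}\label{eq:sdr}
\begin{aligned}
\min_{\mathbf{Z}\succeq0}\quad&\theta_0Z_{K+1,K+1}+\sum_{k=1}^K\theta_kZ_{kk}\\
\text{s.t.}\quad&\sum_{i,j=1}^KZ_{ij}=1,\qquad \sum_{k\in\mathcal{I}}Q_kZ_{kk}\le P_{\mathcal{I}}Z_{K+1,K+1}\quad\text{for each }\mathcal{I}.
\end{aligned}
\end{equation}

\subsection{Optimal Solution}
The following result is obtained in \cite{Guo} by appeal to the duality argument of \cite{Jiang}. The $2\times2$ principal minors suffice.

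\begin{theorem}\label{th:sdr}
Let $\mathbf{Z}^*$ solve \eqref{eq:sdr}, and put $b_k=(Z^*_{kk})^{1/2}$ for $k\le K$ and $s=(Z^*_{K+1,K+1})^{1/2}$. Then $s>0$, the leading $K\times K$ block of $\mathbf{Z}^*$ is the rank-one matrix $\mathbf{b}\mathbf{b}^T$, and $\mathbf{b}/s$ solves \eqref{eq:power}.
\end{theorem}
\begin{IEEEproof}
Let $\nu$ be the optimal value of \eqref{eq:sdr}. Every feasible $\mathbf{p}$ has objective value at least $\nu$, since $\mathbf{y}=(\mathbf{p}^T,1)^T/(\mathbf{1}^T\mathbf{p})$ gives a feasible matrix $\mathbf{y}\mathbf{y}^T$ with the same value.

Positive semidefiniteness gives $Z^*_{ij}\le b_ib_j$ for $i,j\le K$, and summing gives $1\le(\mathbf{1}^T\mathbf{b})^2$. Thus $\mathbf{b}\ne\mathbf{0}$, so $\nu>0$ and the power constraints force $s>0$. The vector $\mathbf{b}/s$ is feasible for \eqref{eq:power}, with value $\nu/(\mathbf{1}^T\mathbf{b})^2\le\nu$. It is therefore optimal, and $(\mathbf{1}^T\mathbf{b})^2=1$. Hence all the inequalities $Z^*_{ij}\le b_ib_j$ are equalities.
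\end{IEEEproof}

\begin{remark}
Problem \eqref{eq:power} omits $J(t)$, but the corrected term is also easy to minimize. In the variables $\rho_k$ and $s=1/\zeta$, the function $\hat G$ is a convex quadratic. The weights lie in a simplex, and the power constraints take the convex form $(\sum_{k\in\mathcal{I}}Q_k\rho_k^2)^{1/2}\le P_{\mathcal{I}}^{1/2}s$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The optimality gap bound of \cite{Guo} needs two changes: its contraction factor must depend on the loss beyond its smoothness, and its downlink error must include a term that does not vanish under averaging. With these changes, the bound follows from one displacement estimate and one polarization identity, and the printed constants are recovered under (C1) and (C2). The SDR theorem of \cite{Guo} stands, and has an elementary proof.

\appendices
\section{Proof of Theorem \ref{th:gap}}
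Fix a round, drop $t$, and write $\w=\w(t)$ and $\w^+=\w(t+1)$. Put
\[
\g_k^\tau=\nabla F_k(\w_k^{\tau-1}),\qquad
S_k=\eta\sum_{\tau=1}^E\Ex\|\g_k^\tau\|^2,\qquad
S=\sum_k\rho_kS_k,\qquad
N_k=v_k+\eta^2E\mu^2.
\]
The gradients grow at most linearly and all noise has finite variance. By induction, all iterates are square integrable, so $S$ is finite.

Let $\mathbf{e}_k^\tau=\nabla F_k(\w_k^{\tau-1};\mathcal{B}_k^\tau)-\g_k^\tau$, and collect the noise of device $k$ in $\z_k^\tau=\nt_k-\eta\sum_{j=1}^{\tau}\mathbf{e}_k^j$. Then
\begin{equation}\label{eq:unroll}
\w_k^\tau-\w=-\eta\sum_{j=1}^{\tau}\g_k^j+\z_k^\tau,\qquad
\w^+-\w=-\eta\sum_k\sum_{\tau=1}^E\rho_k\g_k^\tau+\sum_k\rho_k\z_k^E+\nt.
\end{equation}
Each of $\nt_k$, $\mathbf{e}_k^\tau$, and $\nt$ has mean zero given everything drawn before it. These vectors are thus orthogonal in expectation to one another and to $\nabla F(\w)$. In particular, $\Ex\|\z_k^\tau\|^2\le N_k$ and $\Ex\|\sum_k\rho_k\z_k^E\|^2\le\sum_k\rho_k^2N_k$.

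{\it Step 1: Displacements.} By the Cauchy--Schwarz inequality, the two gradient sums in \eqref{eq:unroll} have second moments at most $\gamma S_k$ and $\gamma S$, respectively. Separate them from the device noise by the convexity inequality $\|\mathbf{a}+\mathbf{b}\|^2\le\frac{\|\mathbf{a}\|^2}{2x}+\frac{\|\mathbf{b}\|^2}{1-2x}$, which needs no independence. Since $\gamma/x=1/L$ and $\nt$ is independent of the other terms,
\begin{equation}\label{eq:disp}
\Ex\|\w_k^\tau-\w\|^2\le\frac{S_k}{2L}+\frac{N_k}{1-2x}\quad(0\le\tau\le E),\qquad
\Ex\|\w^+-\w\|^2\le\frac{S}{2L}+\frac{\sum_k\rho_k^2N_k}{1-2x}+u.
\end{equation}

{\it Step 2: Inner product.} Comparing $\g_k^\tau$ and $\nabla F(\w)$ with $\nabla F(\w_k^{\tau-1})$, Assumptions~\ref{as:div} and~\ref{as:smooth} give $\frac12\|\g_k^\tau-\nabla F(\w)\|^2\le\delta+L^2\|\w_k^{\tau-1}-\w\|^2$. Expanding the square on the left,
\[
-\langle\nabla F(\w),\g_k^\tau\rangle\le-\tfrac12\|\nabla F(\w)\|^2-\tfrac12\|\g_k^\tau\|^2+\delta+L^2\|\w_k^{\tau-1}-\w\|^2.
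\]
Take expectations and sum over $k$ and $\tau$ with weights $\eta\rho_k$, whose total is $\gamma$. By \eqref{eq:unroll} and the first bound in \eqref{eq:disp},
\begin{equation}\label{eq:inner}
\Ex\langle\nabla F(\w),\w^+-\w\rangle\le-\frac\gamma2\Ex\|\nabla F(\w)\|^2-\frac{1-x}{2}S+\gamma\delta+\frac{xL}{1-2x}\sum_k\rho_kN_k.
\end{equation}

{\it Step 3: Descent.} Insert \eqref{eq:inner} and the second bound in \eqref{eq:disp} into \eqref{eq:smooth}. The error terms add up to exactly $\hat G$, and we obtain
\[
\Ex F(\w^+)\le\Ex F(\w)-\frac\gamma2\Ex\|\nabla F(\w)\|^2-\frac{1-2x}{4}S+\hat G.
\]
As $x<1/2$, the term containing $S$ can be discarded, which proves \eqref{eq:descent}. By \eqref{eq:PL}, it follows that $\Delta(t+1)\le\hat A(t)\Delta(t)+\hat G(t)$. Since $\hat A(t)\ge1-x_t>0$, iterating over $t=1,\dots,T$ gives \eqref{eq:gap}.\hfill$\blacksquare$

\end{document}
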